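\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{ex}{Example}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{center}
\textit{\textbf{\Large Extremal dependence: the sample size that each event requires}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent\textbf{Abstract:}
Tail dependence between two groups of risks can be measured by the limiting probability of an event in the first group, given an extreme value in the second. The event may be that all components are extreme, that at least one is, or any other condition on the set of extreme components. For every non-trivial event, we determine how accurately this probability can be estimated from $n$ independent observations of a multivariate extreme value distribution with known margins. Up to absolute constants, the minimax risk is $\min\{1,\sqrt{w/n}\}$, where $w$ is a combinatorial parameter of the event, its fractional monotone block sensitivity. The rate is attained through sample means over triples of observations, with no threshold to select. The dimension matters only through $w$, which is $1$ for ``all'' and the size of the group for ``at least one''. For increasing events and a single conditioning variable, we also find the minimax rates of all higher-order tail coefficients, and show that unknown margins cost at most a logarithmic factor. With unknown margins, the rate for ``all'' in dimension $d$ is exactly $\min\{1,\sqrt{(\log d)/n}\}$.

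\medskip
\noindent\textbf{Keywords:} multivariate extreme value theory, tail dependence, orthant coefficients, minimax estimation, high dimension, block sensitivity}

\section{Introduction}

Anyone who manages risk in two groups of markets wants to know what happens in one group when the other crashes. For two single markets $X$ and $Y$, with distribution functions (d.f.'s) $F_X$ and $F_Y$, the usual answer is the tail dependence coefficient
$$
\lambda=\lim_{t\downarrow0}P\big(F_X(X)>1-t\mid F_Y(Y)>1-t\big)
$$
(Sibuya \cite{sib}, 1960; Ledford and Tawn \cite{lt}, 1996).

For groups, one must first say what it means for a group to be in trouble. The orthant coefficients (Li \cite{li}, 2009) require all its components to be extreme. Ferreira and Ferreira (\cite{ff}, 2011) argued that these are hard to use beyond a few dimensions, and proposed to require at least one extreme component in each group. For a multivariate extreme value (MEV) distribution, their coefficient involves three extremal coefficients, and they estimate each by a sample mean, without choosing a threshold. An orthant coefficient of $d$ variables is instead an alternating sum of $2^d-1$ extremal coefficients. So which notions of tail dependence can actually be estimated when the groups are large?

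The results known to us do not settle this. In fixed dimension, MEV data give root-$n$ estimators of extremal coefficients (\cite{ff}; Gudendorf and Segers \cite{gs}, 2012), and threshold estimators of orthant coefficients are asymptotically normal (Chiapino \emph{et al.} \cite{css}, 2019). Finite-sample bounds are given by Goix \emph{et al.} (\cite{gsc}, 2015), Boulin \emph{et al.} (\cite{bou}, 2023) and B\"ucher \emph{et al.} (\cite{bcev}, 2026). The last work covers very many groups at once, but its bounds deteriorate with the size of each group. None of these results says how many observations a given coefficient needs.

We answer the question for independent MEV observations. To each event $\phi$ we attach a number $w(\phi)$, here called its \emph{width}. With known margins, the minimax risk of the corresponding coefficient is of exact order
$$
\min\big\{1,\sqrt{w(\phi)/n}\big\},
$$
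with constants that depend on neither the event nor the dimension (Theorem \ref{main}). No smoothness or sparsity is assumed. The outcome is the reverse of what the count of terms suggests. The coefficient for ``all'' can be estimated at rate $n^{-1/2}$ in every dimension, whereas the one for ``at least one'' cannot be estimated uniformly well unless $n$ is much larger than the group. For increasing events and one conditioning variable, we also treat higher-order coefficients and unknown margins.

Several ingredients come from elsewhere. For the description of tail dependence through random exceedance sets, see Jan{\ss}en \emph{et al.} (\cite{jns}, 2023). The width is the \emph{fractional monotone block sensitivity} used in communication complexity by Knop \emph{et al.} (\cite{klmy}, 2021), whose Claim 3.5 is the one-step form of our Lemma \ref{loc}. Our moment identity adapts the classical representation of powers of a semigroup generator by integrated finite differences (Berens \emph{et al.} \cite{bbw}, 1968). Combining several levels to reduce the bias of tail estimators appears in Foug\`eres \emph{et al.} (\cite{fhm}, 2015). The lower bounds use the second moment method for mixtures (Ingster and Suslina \cite{is}, 2003).

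Section \ref{sdef} introduces the coefficients and the width, with examples, and discusses tail independence. Section \ref{sest} gives the estimators, first for known and then for unknown margins. The lower bounds are proved in Section \ref{sopt} and applied to groups of markets in Section \ref{sapp}.

\section{Extremal events in two random vectors}\label{sdef}

Let $\X=(X_1,\dots,X_d)$ have a MEV distribution with unit Fr\'echet margins $F_j$, and let $I_1,I_2$ be a partition of $\{1,\dots,d\}$ into non-empty sets. Put $d_1=|I_1|$ and $[m]=\{1,\dots,m\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. A subscript shows the only parameter on which a constant may depend.

The exceedance set at level $t\ge0$ is
$$
S(t)=\{j:F_j(X_j)>e^{-t}\}=\{j:X_j>1/t\}.
$$
We have $P(S(t)\cap I=\emptyset)=e^{-t\eps_I}$, where $\eps_I$ is the extremal coefficient of the sub-vector $\X_I$. These probabilities determine the law of $S(t)$ by inclusion--exclusion. Hence, for an independent copy $S'$,
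\begin{equation}\label{semi}
S(t)\cup S'(s)\stackrel{d}{=}S(t+s).
\end{equation}
We write $\eps=\eps_{I_2}\ge1$. Then $P(j\in S(t))\le t$ and $P(S(t)\cap I_2\ne\emptyset)\le\eps t$.

\begin{defi}
An event is a function $\phi$ from the subsets of $I_1$ to $\{0,1\}$. Its tail dependence coefficient given $\X_{I_2}$ is
$$
\lambda_\phi=\lim_{t\downarrow0}P\big(\phi(S(t)\cap I_1)=1\mid S(t)\cap I_2\ne\emptyset\big).
$$
\end{defi}

Define
$$
f(U)=\phi(U\cap I_1)\ind_{\{U\cap I_2\ne\emptyset\}},\qquad p(t)=Ef(S(t)).
$$
The function $p$ is a linear combination of the exponentials $e^{-t\eps_I}$, and $p(0)=0$. Therefore the limit exists, and
\begin{equation}\label{series}
p(t)=\sum_{k\ge1}\gamma_kt^k,\qquad \lambda_\phi=\gamma_1/\eps .
\end{equation}
For the event ``at least one'', $\lambda_\phi$ and $\gamma_1$ are the coefficients $\Lambda_U^{(I_1|I_2)}(1,1)$ and $\eps_{(I_1,I_2)}$ of \cite{ff}. For ``all'' and $|I_2|=1$, $\lambda_\phi$ is the orthant coefficient. For $\phi\equiv1$ we have $\gamma_1=\eps$.

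\begin{defi}
For $U\subseteq I_1$, let $\mathcal K(U)=\{K\subseteq I_1\setminus U:\phi(U\cup K)\ne\phi(U)\}$. The width of $\phi$ is
\begin{equation}\label{width}
w=w(\phi)=\max_{U\subseteq I_1}\ \max\Big\{\sum_{K\in\mathcal K(U)}\nu_K:\ \nu_K\ge0,\ \sum_{K\ni j}\nu_K\le1\text{ for all }j\Big\}.
\end{equation}
\end{defi}

Thus $w=0$ if $\phi$ is constant, and $1\le w\le d_1$ otherwise. We put $W=w+\eps$. By linear programming duality, for each $U\subseteq I_1$ there are weights $y^U_j\ge0$, $j\in I_1$, such that
\begin{equation}\label{dual}
\sum_{j\in I_1}y^U_j\le w,\qquad \sum_{j\in K}y_j^U\ge1\quad\text{whenever }K\subseteq I_1,\ \phi(U\cup K)\ne\phi(U).
\end{equation}

We call $\phi$ \emph{increasing} if it is non-constant and $\phi(U)\le\phi(U')$ for $U\subseteq U'$. In this case, let $\mathcal B$ be the family of minimal sets $B\subseteq I_1$ with $\phi(I_1\setminus B)=0$, let $\mathcal Q$ be the family of minimal sets $Q$ with $\phi(Q)=1$, and put $v=\max_{Q\in\mathcal Q}|Q|$. Then $\phi(U)=1$ if and only if $U$ meets every $B\in\mathcal B$, and also if and only if $U$ contains some $Q\in\mathcal Q$.

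\begin{pro}\label{incr}
If $\phi$ is increasing, then $w=\max_{B\in\mathcal B}|B|$. If $B$ is a largest member of $\mathcal B$, the maximum in (\ref{width}) is attained by $U=I_1\setminus B$ and unit weights on the singletons of $B$.
\end{pro}

\begin{proof}
If $\phi(U)=1$, then $\mathcal K(U)$ is empty. Otherwise $U$ misses some $B\in\mathcal B$. Every $K\in\mathcal K(U)$ then meets $B$, so $\sum_K\nu_K\le|B|$. Conversely, by minimality, all singletons of $B$ belong to $\mathcal K(I_1\setminus B)$.
\end{proof}

\begin{ex}
For $1\le r\le d_1$, the event ``at least $r$ components are extreme'' has $w=d_1-r+1$ and $v=r$. In particular, ``all'' has width $1$ and ``at least one'' has width $d_1$. If $I_1$ is divided into regions of size $s$, the event ``at least one extreme in every region'' has $w=s$ and $v=d_1/s$.
\end{ex}

\begin{ex}
For $1\le r<d_1$, the event ``exactly $r$'' is not increasing. The inner maximum in (\ref{width}) equals $(d_1-|U|)/(r-|U|)$ if $|U|<r$, equals $d_1-r$ if $|U|=r$, and is zero otherwise. Hence again $w=d_1-r+1$.
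\end{ex}

The upper bounds rest on the next lemma, which shows that alternating sums of $f$ over unions of exceedance sets rarely differ from zero.

\begin{lem}\label{loc}
Let $U\subseteq\{1,\dots,d\}$, let $V_1,\dots,V_m$ be independent copies of $S(t)$, and put
$$
V_A=\bigcup_{i\in A}V_i,\qquad \Delta=\sum_{A\subseteq[m]}(-1)^{|A|+1}f(U\cup V_A).
$$
Then $P(\Delta\ne0)\le C_m(tW)^m$. If $U\cap I_2=\emptyset$, then
$$
P(\Delta\ne0)\le C_m\,\eps t\,\min\{1,tW\}^{m-1}.
$$
\end{lem}

\begin{proof}
Say that a set $K$ \emph{disturbs} a set $U'$ if $K$ meets $I_2$ or if $\sum_{j\in K\cap I_1}y_j^{U'\cap I_1}\ge1/m$. By Markov's inequality, $V_i$ disturbs a fixed set with probability at most $\eps t+mtw\le mtW$. By (\ref{dual}), the value $f(U')$ does not change when we add to $U'$ at most $m$ sets, none of which disturbs it.

Let $R$ be a proper subset of $[m]$. If $\Delta\ne0$, there are $i\notin R$ and $A\subseteq R$ such that $V_i$ disturbs $U\cup V_A$. Indeed, otherwise $f(U\cup V_A)=f(U\cup V_{A\cap R})$ for all $A\subseteq[m]$, and the alternating sum vanishes.

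Let $q_r$ be the largest value of $P(\Delta\ne0\mid V_i,\,i\in R)$ over all $R$ of size $r$ and all values of the conditioning sets. We take a union bound over the pairs $(i,A)$ and, in each term, condition also on $V_i$. This gives
\begin{equation}\label{rec}
q_r\le(m-r)\,2^r\,(mtW)\,q_{r+1},\qquad 0\le r<m.
\end{equation}
As every $q_r\le1$, we get $q_r\le C_m\min\{1,tW\}^{m-r}$. The first claim is the case $r=0$. If $U\cap I_2=\emptyset$ and $\Delta\neq0$, some $V_i$ meets $I_2$. So $P(\Delta\ne0)\le m\eps t\,q_1$, which is the second claim.
\end{proof}

The coefficients $\gamma_k$ with $k\ge2$ describe tail independence. If $\gamma_k$ is the first non-zero coefficient in (\ref{series}), then $p(t)\sim\gamma_kt^k$. In the terminology of Ledford and Tawn (\cite{lt}, 1996), the event has $\eta=1/k$, and $\gamma_k$ is the limit of the slowly varying factor. The range in which the expansion can be used is also governed by $W$.

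\begin{pro}\label{expan}
For every $k\ge1$ we have $|\gamma_k|\le C_k\eps W^{k-1}$ and
$$
\Big|p(t)-\sum_{i=1}^k\gamma_it^i\Big|\le C_k\,\eps t\,(tW)^k,\qquad 0\le t\le1/W.
$$
\end{pro}

\begin{proof}
In Lemma \ref{loc}, take $k$ copies of $S(s)$ and let $U$ be an independent copy of $S(t)$. By (\ref{semi}), $E\Delta$ is, up to sign, the $k$th forward difference of $p$ at $t$ with step $s$. We have $|\Delta|\le2^k$. Distinguishing whether $U$ meets $I_2$, we obtain
$$
|E\Delta|\le C_k\{\eps t(sW)^k+\eps s(sW)^{k-1}\}.
$$
Divide by $s^k$ and let $s\downarrow0$ to get $|p^{(k)}(t)|\le C_k\eps W^{k-1}(1+tW)$. Both claims follow from Taylor's formula.
\end{proof}

\section{Estimation}\label{sest}

Let $\X^{(1)},\dots,\X^{(n)}$ be independent copies of $\X$. The usual estimator of $\lambda_\phi$ counts exceedances at a small level $t$. Its bias can be of order $tw$, as happens for ``at least one'' with independent components, and its standard error can be of order $(nt)^{-1/2}$. Balancing these gives only $(w/n)^{1/3}$. We use max-stability to remove the bias exactly.

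Write $\X^A=\bigvee_{i\in A}\X^{(i)}$ for the componentwise maximum, and $S_A(t)=\{j:X^A_j>1/t\}$. For $k\ge1$ and $m=2k+1$, define
\begin{equation}\label{kernel}
H_k=\sum_{\emptyset\ne A\subseteq[m]}(-1)^{|A|+1}\int_0^{1/|A|}f(S_A(t))\,\frac{dt}{t^{k+1}},
\qquad
\kappa_k=\sum_{j=1}^m(-1)^j\binom mj j^k\log j .
\end{equation}
Each integral is finite, since $S_A(t)$ is empty for small $t$. Note that $\kappa_1=3\log(4/3)$.

For an increasing event, $H_1$ has a simple form. Let
\begin{equation}\label{g}
g(\x)=\min_{B\in\mathcal B\cup\{I_2\}}\ \max_{j\in B}x_j .
\end{equation}
Then $f(S_A(t))=1$ if and only if $g(\X^A)>1/t$, so that
\begin{equation}\label{simple}
H_1=\sum_{\emptyset\ne A\subseteq\{1,2,3\}}(-1)^{|A|+1}\big(g(\X^A)-|A|\big)_+ .
\end{equation}
For the orthant coefficient, $g(\x)=\min_jx_j$, so (\ref{simple}) only requires seven minima.

\begin{pro}\label{mom}
For every event and every $k\ge1$, we have $\kappa_k\ne0$ and
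$$
EH_k=\kappa_k\gamma_k,\qquad EH_k^2\le C_k\,\eps\,W^{2k-1}.
$$
\end{pro}

\begin{proof}
Write $H_k=\int_0^1Z(t)\,t^{-k-1}dt$, where
$$
Z(t)=\sum_{A\ne\emptyset}(-1)^{|A|+1}\ind_{\{t\le1/|A|\}}f(S_A(t)).
$$
We have $|Z(t)|\le2^m$. For $t\le1/m$, $Z(t)$ is the sum $\Delta$ of Lemma \ref{loc} with $U=\emptyset$. For $t>1/m$, we have $P(Z(t)\ne0)\le m\eps t$ and $tW\ge1/m$. In both cases $EZ(t)^2\le C_k\eps t\min\{1,tW\}^{2k}$. By Minkowski's inequality,
$$
(EH_k^2)^{1/2}\le C_k\sqrt\eps\int_0^1t^{-k-1/2}\min\{1,tW\}^k\,dt\le C_k\sqrt\eps\,W^{k-1/2}.
$$

The same bound allows us to exchange expectation and integration. Put $b_j=(-1)^{j+1}\binom mj$, so that $\sum_{j=1}^mb_jj^i=0$ for $1\le i<m$. By (\ref{semi}),
\begin{align*}
EH_k&=\lim_{a\downarrow0}\sum_{j=1}^mb_j\int_a^{1/j}\frac{p(jt)}{t^{k+1}}\,dt
=\lim_{a\downarrow0}\sum_{j=1}^mb_jj^k\int_{ja}^{1}\frac{p(s)}{s^{k+1}}\,ds\\
&=-\lim_{a\downarrow0}\sum_{j=1}^mb_jj^k\int_a^{ja}\frac{p(s)}{s^{k+1}}\,ds .
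\end{align*}
Now insert (\ref{series}). A term $\gamma_is^i$ with $i<k$ contributes a multiple of $\sum_jb_j(j^i-j^k)=0$. The terms with $i>k$ together contribute $O(a)$. The term $i=k$ contributes $\kappa_k\gamma_k$.

Finally, $-\kappa_k$ is the $m$th forward difference at $0$, with unit step, of $x^k\log x$. This function is continuous on $[0,m]$, and its $m$th derivative has no zero in $(0,m)$. By the mean value theorem for differences, $\kappa_k\ne0$.
\end{proof}

Suppose first that the margins are known, so that they may be taken to be unit Fr\'echet. Divide the sample into $\lfloor n/m\rfloor$ disjoint groups of size $m=2k+1$, and let $\widetilde\gamma_k$ be the mean of $H_k/\kappa_k$ over the groups. Let $\widetilde\eps$ be the estimator $\widetilde\gamma_1$ for the event $\phi\equiv1$, and put
$$
\widetilde\lambda_\phi=\langle\widetilde\gamma_1/\widetilde\eps\rangle .
$$
Here $\langle\cdot\rangle$ is the projection on $[0,1]$, and a ratio with non-positive denominator is read as $0$.

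\begin{teo}\label{upper}
For every event, every MEV distribution with unit Fr\'echet margins and every $n\ge2k+1$, the estimator $\widetilde\gamma_k$ is unbiased and
$$
\mathrm{Var}(\widetilde\gamma_k)\le C_k\,\eps\,W^{2k-1}/n .
$$
For a fixed distribution it is strongly consistent and asymptotically normal. Moreover, for $n\ge3$,
$$
E|\widetilde\lambda_\phi-\lambda_\phi|\le C\sqrt{\frac{1+w/\eps}{n}} .
$$
\end{teo}

\begin{proof}
The claims on $\widetilde\gamma_k$ follow from Proposition \ref{mom}, since it is a mean of independent copies of $H_k/\kappa_k$. For $0\le a\le b$, $b>0$, and any real $a',b'$,
\begin{equation}\label{ratio}
|\langle a'/b'\rangle-a/b|\le2\big(|a'-a|+|b'-b|\big)/b .
\end{equation}
This is direct if $b'\ge b/2$, and otherwise the right-hand side exceeds $1$. Apply it with $E|\widetilde\gamma_1-\gamma_1|\le C\sqrt{\eps W/n}$ and $E|\widetilde\eps-\eps|\le C\eps/\sqrt n$.
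\end{proof}

Suppose now that the observations have an extreme value copula and unknown continuous margins. The coefficient $\lambda_\phi$ depends only on the copula. We take $\phi$ increasing and $|I_2|=1$, so that $\lambda_\phi=\gamma_1$. Let
$$
\widehat F_j(x)=\frac1{n+1}\sum_{i=1}^n\ind_{\{X_j^{(i)}\le x\}},\qquad
\widehat X^{(i)}_j=-1/\log\widehat F_j(X_j^{(i)}).
$$
Let $\widehat\gamma_1$ be $\widetilde\gamma_1$ computed from the $\widehat\X^{(i)}$, and put $\widehat\lambda_\phi=\langle\widehat\gamma_1\rangle$.

\begin{teo}\label{rank}
Let $\phi$ be increasing, $|I_2|=1$ and $n\ge3$. For every extreme value copula and all continuous margins,
$$
E|\widehat\lambda_\phi-\lambda_\phi|\le C\sqrt{\frac{w\log(2wv)}{n}} .
$$
\end{teo}

\begin{proof}
The estimator depends only on ranks, so we may assume unit Fr\'echet margins. Put $\zeta=\log(2wv)/n$. We may also assume $w\zeta\le1$. Let $\widehat H_1$ be (\ref{simple}) computed from $\widehat\X^{(1)},\widehat\X^{(2)},\widehat\X^{(3)}$. By Theorem \ref{upper} and exchangeability, it suffices to prove
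\begin{equation}\label{goal}
E|\widehat H_1-H_1|\le C\sqrt{w\zeta}.
\end{equation}
For $u=1,3,9,\dots$, let $\theta_{u,A}(x)=\big((x\wedge3u)-(u\vee|A|)\big)_+$. These functions add up to $(x-|A|)_+$. Hence $H_1=\sum_uY_u$ and $\widehat H_1=\sum_u\widehat Y_u$, where
$$
Y_u=\sum_{A\subseteq[3]}(-1)^{|A|+1}\theta_{u,A}\big(g(\X^A)\big),\qquad \X^\emptyset=\mathbf 0,
$$
and $\widehat Y_u$ is defined in the same way.

\emph{Step 1.} We show that
\begin{equation}\label{rare}
P(Y_u\ne0)+P(\widehat Y_u\ne0)\le Cu^{-1}\min\{1,w/u\}^2 .
\end{equation}
This is trivial for $u=1$. For $u\ge3$, the function $\theta=\theta_{u,A}$ does not depend on $A$ and vanishes on $[0,u]$. Choose a minimizing set $B(\x)$ in (\ref{g}), with $B(\mathbf0)=I_2$. Say that $\x'$ disturbs $\x$ if $x'_j>u$ for some $j\in B(\x)$. If it does not, then $g(\x)\le g(\x\vee\x')\le g(\x)\vee u$, and so $\theta(g(\x\vee\x'))=\theta(g(\x))$. Also, a maximum of vectors that do not disturb $\x$ does not disturb $\x$.

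The argument leading to (\ref{rec}) therefore applies with $m=3$. Given the observations already revealed, a new one exceeds $u$ in a given coordinate with probability at most $1/u$. By Proposition \ref{incr}, the factor $mtW$ in (\ref{rec}) can be replaced by $w/u$, and by $1/u$ when $r=0$. This proves the bound for $Y_u$.

For $\widehat Y_u$, condition on the unordered set $\{\widehat\X^{(1)},\dots,\widehat\X^{(n)}\}$. The triple is then drawn from this set without replacement. In each coordinate, at most $(n+1)/u$ of its members exceed $u$. The same argument thus holds with $1/u$ replaced by $(n+1)/((n-2)u)\le4/u$.

\emph{Step 2.} We show that
\begin{equation}\label{close}
E(\widehat Y_u-Y_u)^2\le Cu^2\zeta,\qquad u\le1/\zeta .
\end{equation}
Fix $A\ne\emptyset$, and put
$$
G=g(\X^A),\quad\widehat G=g(\widehat\X^A),\quad q=1-e^{-1/G},\quad\widehat q=1-e^{-1/\widehat G}.
$$
Since $G$ is at most the coordinate of $\X^A$ in $I_2$, we have $P(q\le x)\le3x$ for all $x>0$.

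On $B=B(\X^A)$ we have $X^A_j\le G$. There is also a set $Q\in\mathcal Q$ with $X_j^A\ge G$ on $Q\cup I_2$. Therefore
$$
\min_{j\in Q\cup I_2}\widehat F_j(G)\le e^{-1/\widehat G}\le\max_{j\in B}\widehat F_j(G).
$$
It follows that
$$
|\widehat q-q|\le D:=\max_{j\in B\cup Q\cup I_2}|\widehat F_j(G)-e^{-1/G}| .
$$
This maximum has at most $w+v+1$ terms, and its index set is determined by the first three observations. Given these, $(n+1)(1-\widehat F_j(G))$ is a binomial $(n-3,q)$ variable plus a constant in $[1,4]$. Bernstein's inequality and a union bound give
\begin{equation}\label{bern}
E\big(D^8\mid\X^{(1)},\X^{(2)},\X^{(3)}\big)^{1/8}\le C\big(\sqrt{q\zeta}+\zeta\big).
\end{equation}

As a function of $q$, $\theta_{u,A}(G)$ vanishes for $q\ge1/u$. It is Lipschitz with constant $9eu^2$, because $|dG/dq|=G^2e^{1/G}$. If $q>2/u$ and $\widehat q<1/u$, then $D\ge q/2$. Hence, by (\ref{bern}) and $\zeta\le1/u$,
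\begin{align*}
E\big(\theta_{u,A}(\widehat G)-\theta_{u,A}(G)\big)^2
&\le Cu^4\big\{E(D^2;\,q\le2/u)+E(D^8q^{-6};\,q>2/u)\big\}\\
&\le Cu^4\big\{\zeta u^{-2}+\zeta^4E(q^{-2};\,q>2/u)\big\}\\
&\le Cu^4\big\{\zeta u^{-2}+\zeta^4u\big\}\le Cu^2\zeta .
\end{align*}
Summing over the seven sets $A$ gives (\ref{close}).

\emph{Step 3.} For $u\le1/\zeta$, the Cauchy--Schwarz inequality with (\ref{rare}) and (\ref{close}) gives
$$
E|\widehat Y_u-Y_u|\le C\sqrt{u\zeta}\,\min\{1,w/u\}.
$$
The sum of these bounds over the powers of $3$ is at most $C\sqrt{w\zeta}$. For $u>1/\zeta$, we use $|Y_u|,|\widehat Y_u|\le14u$ and (\ref{rare}) to get $E|\widehat Y_u-Y_u|\le C(w/u)^2$. These bounds add up to at most $C(w\zeta)^2$. This proves (\ref{goal}).
\end{proof}

\section{Optimality}\label{sopt}

Let $\mathrm{KL}$ denote the Kullback--Leibler divergence and $\mathrm{TV}$ the total variation distance. We use Le Cam's inequality in the following form (see Tsybakov \cite{tsy}, 2009, Chapter 2). Suppose a parameter takes two values at distance $\Delta$ under two laws $P,P'$ of the sample, each of which may be a mixture of laws sharing that value. Then every estimator has worst-case mean absolute error at least $\Delta(1-\mathrm{TV}(P,P'))/2$. Recall also that $\mathrm{TV}^2\le\mathrm{KL}/2$, $\mathrm{TV}^2\le\chi^2/4$ and $\mathrm{KL}\le\log(1+\chi^2)$.

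In the next construction, each shock to $\X_{I_2}$ sets off a cluster of shocks to $\X_{I_1}$. The two distributions have the same mean cluster size but different variances. This changes $\lambda_\phi$. Unrelated shocks, arriving at a rate of order $w$, hide the change in all but a fraction of order $1/w$ of the observations.

\begin{pro}\label{pair}
Let $\phi$ be non-constant and $0<\delta\le1$. There are MEV distributions $P_0$ and $P_1$, with unit Fr\'echet margins, such that
$$
|\lambda_\phi(P_0)-\lambda_\phi(P_1)|\ge2^{-11}\delta,\qquad \mathrm{KL}(P_1\|P_0)\le\frac{\delta^2}{8w}.
$$
\end{pro}

\begin{proof}
Let $U$ and $\nu$ attain the maximum in (\ref{width}). Replacing $\phi$ by $1-\phi$ if necessary, assume $\phi(U)=0$. Then $\pi=\nu/w$ is a probability on $\mathcal K(U)$, and $\pi_j:=\pi\{K:j\in K\}\le1/w$. Put $a=1/16$.

\emph{Step 1: construction.} For $\ell\in\{0,1\}$, consider three independent sources of shocks to the components $j\in I_1\setminus U$. The constants $z_j$ and $r_j$ will be chosen below and do not depend on $\ell$.
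\begin{enumerate}
\item[(a)] Let $s_1<s_2<\cdots$ be a unit rate Poisson process, marked with independent uniform signs $\sigma_i$. Let $h_i$ be the uniform density on $[s_i,2s_i]$. Given these, $N$ is a Poisson process on $(0,\infty)\times\mathcal K(U)$ with intensity
\begin{equation}\label{cox}
a\Big\{w+\sum_i(1+\ell\sqrt\delta\,\sigma_i)h_i(t)\Big\}\,dt\,\pi(dK).
\end{equation}
It is the superposition of a background of rate $aw$ and one cluster for each $i$. A point $(t,K)$ hits each $j\in K$ at time $t$.
\item[(b)] $N'$ is a Poisson process on $(0,\infty)\times[0,1]$ with constant intensity $a(1+\ell\delta/w)$. A point $(t,z)$ hits $j$ at time $t$ if $z\le z_j$.
\item[(c)] $T$ is standard exponential, and hits $j$ at time $T/(1-r_j)$.
\end{enumerate}
Let $1/X_j=s_1$ for $j\in U\cup I_2$. For the other $j$, let $1/X_j$ be the first time $j$ is hit. Let $P_\ell$ be the law of $\X$.

The clusters together with their starting times, the background, $N'$ and $T$ each produce a componentwise minimum of vectors $s\mathbf Z$. Here $s$ runs through a homogeneous Poisson process, of rate $\beta$ say, and the marks $\mathbf Z\in(0,\infty]^d$ are independent and identically distributed. Such a minimum exceeds $\x$ with probability $\exp(-\beta E\max_jx_j/Z_j)$. Hence $\X$ is max-stable and each $1/X_j$ is exponential.

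For $0<s<1$, let $x(s)=a\min\{1,1/s-1\}$. By time $1$, a cluster started at $s$ with sign $\sigma$ has a Poisson number of points with mean $x(s)(1+\ell\sqrt\delta\sigma)$. So the clusters contribute
$$
\rho_{j\ell}=\int_0^1\Big\{1-e^{-\pi_jx(s)}\cosh\big(\ell\sqrt\delta\,\pi_jx(s)\big)\Big\}\,ds
$$
to the rate of $1/X_j$. We have $\rho_{j0}\le a$ and $0\le\rho_{j0}-\rho_{j1}\le a^2\delta/w^2$. Choose
$$
z_j=\frac{w(\rho_{j0}-\rho_{j1})}{a\delta}\in[0,1],\qquad r_j=aw\pi_j+\rho_{j0}+az_j\le3a .
$$
For both values of $\ell$, sources (a) and (b) then contribute the total rate $r_j$. Source (c) contributes $1-r_j$, so the margins are unit Fr\'echet.

\emph{Step 2: separation.} Let $K_1,K_2,\dots$ be independent with law $\pi$, and put
$$
e_i=E\phi(U\cup K_1\cup\dots\cup K_i),\qquad \psi(x)=e^{-x}\sum_{i\ge0}e_i\frac{x^i}{i!}.
$$
Since $e_0=0$, $e_1=1$ and $0\le e_i\le1$, we have, for $0\le x\le2a$,
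$$
\psi''(x)=e^{-x}\sum_{i\ge0}(e_{i+2}-2e_{i+1}+e_i)\frac{x^i}{i!}\le-e^{-x}+2(1-e^{-x})\le-\frac12 .
$$
The conditioning event in $\lambda_\phi$ is $\{s_1<t\}$. Given this event, $s_1/t$ is asymptotically uniform as $t\downarrow0$, and with probability tending to one only the first cluster hits before time $t$. Hence
\begin{equation}\label{lam}
\lambda_\ell:=\lambda_\phi(P_\ell)=\int_0^1E\,\psi\big(x(s)(1+\ell\sqrt\delta\,\sigma_1)\big)\,ds .
\end{equation}
By the bound on $\psi''$,
$$
\lambda_0-\lambda_1\ge\frac\delta4\int_0^1x(s)^2\,ds\ge\frac{a^2\delta}8=2^{-11}\delta .
$$

\emph{Step 3: divergence.} Every $j\in I_1\setminus U$ is hit by time $2T$. So $\X$ is a function of $T$, $(s_i)$ and the restrictions of $N$ and $N'$ to times in $(0,2T]$, and this function does not depend on $\ell$. It suffices to bound the divergence between the two laws of these objects. The law of $(T,(s_i))$ does not depend on $\ell$, and we condition on it.

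The process $N'$ contributes at most $aT\delta^2/w^2$, because $(1+x)\log(1+x)-x\le x^2/2$ for $x\ge0$.

For $N$, only the finitely many $i$ with $s_i\le2T$ matter. When $\ell=0$, $N$ is Poisson. When $\ell=1$, it is a mixture over $\sigma$ of Poisson processes, with likelihood ratios $L_\sigma$. For Poisson intensities $\mu$ and $\mu'$, the product of their likelihood ratios with respect to $\mu_0$ has mean $\exp\int(\mu-\mu_0)(\mu'-\mu_0)/\mu_0$ under $\mu_0$. Thus
$$
E_0(L_\sigma L_{\sigma'})=\exp\big(a\delta\,\sigma^{\top}\Gamma\sigma'\big),\qquad
\Gamma_{il}=\int_0^{2T}\frac{h_i(t)h_l(t)}{w+\sum_rh_r(t)}\,dt .
$$
The matrix $\Gamma$ is symmetric, with non-negative entries and row sums at most $1$. Its operator norm is therefore at most $1$.

Take $\sigma$ and $\sigma'$ independent. By $\cosh x\le e^{x^2/2}$, used twice, the mean of $\exp(a\delta\sigma^\top\Gamma\sigma')$ can only increase if they are replaced by independent standard Gaussian vectors. Hence
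$$
1+\chi^2=E\exp\big(a\delta\,\sigma^\top\Gamma\sigma'\big)\le\det\big(I-a^2\delta^2\Gamma^2\big)^{-1/2}\le\exp\Big(a^2\delta^2\sum_{i,l}\Gamma_{il}^2\Big).
$$

Now $\Gamma_{il}\le\min\{1,1/(ws_i)\}$, and $\Gamma_{il}=0$ unless $s_i/2\le s_l\le2s_i$. The Mecke formula for the Poisson process $(s_i)$ gives
$$
E\Big(\sum_{i,l}\Gamma_{il}^2\,\Big|\,T\Big)\le\int_0^{2T}\Big(1+\frac{3s}2\Big)\min\Big\{1,\frac1{ws}\Big\}^2ds\le\frac{2+3T}{w}.
$$
Averaging the conditional divergences, we obtain
$$
\mathrm{KL}(P_1\|P_0)\le(5a^2+a)\frac{\delta^2}{w}\le\frac{\delta^2}{8w}.\qedhere
$$
\end{proof}

For a parameter $\vartheta$, let $R_n(\vartheta)=\inf\sup E|\widehat\vartheta-\vartheta|$. The infimum is over all estimators based on $n$ independent observations. The supremum is over all $d$-variate MEV distributions with unit Fr\'echet margins. We can now state the main result.

\begin{teo}\label{main}
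There are absolute constants $c,C>0$ such that, for all $n$, $I_1$, $I_2$ and every non-constant event $\phi$,
$$
c\min\Big\{1,\sqrt{\frac{w(\phi)}n}\Big\}\le R_n(\lambda_\phi)\le C\min\Big\{1,\sqrt{\frac{w(\phi)}n}\Big\}.
$$
If $\phi$ is increasing and $|I_2|=1$, then also, for every $k\ge1$,
$$
c_k\,w^{k-1}\min\big\{1,\sqrt{w/n}\big\}\le R_n(\gamma_k)\le C_k\,w^{k-1}\min\big\{1,\sqrt{w/n}\big\}.
$$
\end{teo}

\begin{proof}
The upper bounds follow from Theorem \ref{upper}. When $n<\max\{w,2k+1\}$, with $k=1$ for $\lambda_\phi$, we use instead the estimator $0$, together with $\lambda_\phi\le1$ or Proposition \ref{expan}.

For the lower bounds, take $\delta=\min\{1,\sqrt{w/n}\}$ in Proposition \ref{pair}. The two laws of the sample have divergence at most $1/8$, so their total variation distance is at most $1/4$. Le Cam's inequality gives the bound for $\lambda_\phi$.

For $\gamma_k$, make the construction with $B$, $U$ and $\nu$ as in Proposition \ref{incr}. Then $f(S(t))=1$ if and only if $S(t)$ meets both $I_2$ and $B$, so that
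$$
p(t)=1-e^{-t}-e^{-t\eps_B}+e^{-t\eps_{B\cup I_2}}.
$$
Let $\beta_\ell$ be the rate of the first hit on $B$ from the background, $N'$ and $T$. We have $\beta_1\ge\beta_0\ge aw$. No cluster hits before $s_1$, so $\eps_{B\cup I_2}=\beta_\ell+1$. From $p'(0)=\lambda_\ell$ we then get $\eps_B=\beta_\ell+\lambda_\ell$. Thus
$$
(-1)^kk!\,\gamma_k(P_\ell)=(\beta_\ell+1)^k-(\beta_\ell+\lambda_\ell)^k-1 .
$$
The right-hand side is non-decreasing in $\beta_\ell$, and its derivative in $\lambda_\ell$ is at most $-k(aw)^{k-1}$. As $\lambda_0-\lambda_1\ge2^{-11}\delta$, the two values of $\gamma_k$ differ by at least $c_kw^{k-1}\delta$. Le Cam's inequality completes the proof.
\end{proof}

Let $R_n^*$ be the minimax risk over all distributions with an extreme value copula and continuous margins.

\begin{teo}\label{mainrank}
If $\phi$ is increasing and $|I_2|=1$, then
$$
c\min\Big\{1,\sqrt{\frac{w+\log v}{n}}\Big\}\le R_n^*(\lambda_\phi)\le C\min\Big\{1,\sqrt{\frac{w\log(2wv)}{n}}\Big\}.
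$$
In particular, for the orthant coefficient, $R_n^*$ is of exact order $\min\{1,\sqrt{(\log d)/n}\}$.
\end{teo}

\begin{proof}
The upper bound is Theorem \ref{rank}, the case $n<3$ being trivial. As $R_n^*\ge R_n$, it remains to prove $R_n^*\ge c\delta$ for $\delta=\min\{1,\sqrt{\log(1+v)/n}\}$.

Take $Q\in\mathcal Q$ with $|Q|=v$. Let $\xi_0$ and $\xi_j$, $j\in I_1$, be independent exponential variables with rates $1$ and $\alpha_j$. The observed coordinates are $1/\xi_0$ on $I_2$, $1/(\xi_0\wedge\xi_j)$ on $Q$, and $1/\xi_j$ on $I_1\setminus Q$. This vector is max-stable with Fr\'echet margins. A component $j\in Q$ belongs to $S(t)$ when $(1+\alpha_j)(\xi_0\wedge\xi_j)<t$. By the minimality of $Q$,
$$
\lambda_\phi=\min_{j\in Q}(1+\alpha_j)^{-1}.
$$

Under the null hypothesis, let all $\alpha_j=1$. Under the alternative, let $\alpha_j=1+\delta$ for a single $j\in Q$, chosen uniformly. The values of $\lambda_\phi$ differ by $1/2-1/(2+\delta)\ge\delta/6$.

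Consider the $v$ likelihood ratios of the sample of the $\xi$'s. Under the null they are independent, with mean $1$ and second moment
$$
\Big(\frac{(1+\delta)^2}{1+2\delta}\Big)^n\le e^{n\delta^2}\le1+v.
$$
Their average has variance at most $1$. Hence $\mathrm{TV}\le1/2$, and Le Cam's inequality applies.
\end{proof}

\section{Application to groups of markets}\label{sapp}

Suppose that we observe independent MEV vectors of losses in $d_1$ markets and one reference market. Table \ref{tab} gives the order of the sample size needed to estimate each coefficient to a fixed small accuracy, uniformly over the model.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Event in the $d_1$ markets & Known margins & Unknown margins\\
\hline
All crash & $1$ & $\log d$\\
A crash in each of $d_1/2$ disjoint pairs & $1$ & $\log d$\\
At least half crash & $d$ & between $d$ and $d\log d$\\
At least one crashes & $d$ & between $d$ and $d\log d$\\
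\hline
\end{tabular}
\caption{Orders of the necessary and sufficient sample sizes, by Theorems \ref{main} and \ref{mainrank}.\label{tab}}
\end{center}
\end{table}

One may also condition on all components of $\X_{I_2}$ being extreme, as in Li (\cite{li}, 2009). Let $\chi_I=\lim_{t\downarrow0}P(I\subseteq S(t))/t$. If $\chi_{I_2}>0$, Li's coefficient equals $\chi_{I_1\cup I_2}/\chi_{I_2}$. With known margins, Theorem \ref{upper} and (\ref{ratio}) give an estimator with mean absolute error at most $C/(\chi_{I_2}\sqrt n)$, whatever the sizes of the groups.

In practice several groupings are compared, as in the data analysis of \cite{ff}. The difference between the two kinds of events persists. For $\emptyset\ne J\subseteq I_1$, let $\lambda^{\rm all}_J$ and $\lambda^{\rm one}_J$ be the coefficients, given $\X_{I_2}$, of the events ``all of $J$'' and ``at least one of $J$''.

\begin{cor}
Over MEV distributions with unit Fr\'echet margins, the minimax value of $E\max_J|\widehat\lambda_J-\lambda_J^{\rm all}|$ is at most $C\sqrt{d_1/n}$. The minimax value of $E\max_J|\widehat\lambda_J-\lambda_J^{\rm one}|$ is of exact order $\min\{1,d_1/\sqrt n\}$.
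\end{cor}

\begin{proof}
Let $w$ be the largest width in the family, namely $1$ or $d_1$, and let $b=2d_1+3$. The upper bounds are trivial if $n<3b$. Otherwise, divide the sample into $b$ parts and take, for each $J$, the median of the $b$ estimators $\widetilde\lambda_\phi$. Each of these has mean absolute error at most $r=C\sqrt{wb/n}$. By Markov's inequality and independence, for $x\ge8$ some median has error above $xr$ with probability at most
$$
2^{d_1}2^bx^{-b/2}\le(8/x)^{b/2}\le(8/x)^2 .
$$
So the maximal error has mean at most $16r$, which proves both upper bounds.

For the lower bound, Theorem \ref{main} lets us assume that $w=d_1$ exceeds an absolute constant. Use the construction of Proposition \ref{pair} with $U=\emptyset$ and $\pi$ uniform on the singletons. For $\omega\in\{-1,1\}^{I_1}$, define $P_\omega$ like $P_1$, but with $\sigma_i\omega_j$ in place of $\sigma_i$ in (\ref{cox}) at $K=\{j\}$. Steps 1 and 3 are unchanged, because the signs are symmetric and $\omega_j^2=1$. So $P_\omega$ is MEV with unit Fr\'echet margins, and $\mathrm{KL}(P_\omega\|P_0)\le\delta^2/(8w)$. As in (\ref{lam}),
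$$
\lambda^{\rm one}_J(P_\omega)=1-\int_0^1e^{-x(s)|J|/w}\cosh\Big(\frac{x(s)\sqrt\delta}{w}\sum_{j\in J}\omega_j\Big)\,ds .
$$

By Hoeffding's inequality, a random choice yields $M\ge e^{cw}$ sign vectors such that $|\sum_j\omega_j|\le w/8$ and $|\sum_j\omega_j\omega_j'|\le w/8$ for all distinct $\omega,\omega'$ among them. For $J=\{j:\omega_j=1\}$, we then have $\sum_{j\in J}\omega_j\ge7w/16$ and $|\sum_{j\in J}\omega'_j|\le w/8$. So any two of the $M$ families of coefficients are at distance at least $c\delta$ in the maximum norm. By Fano's inequality (\cite{tsy}, Chapter 2), the minimax value is at least
$$
\frac{c\delta}2\Big(1-\frac{n\delta^2/(8w)+\log2}{\log M}\Big).
$$
It remains to take $\delta$ equal to a small constant times $\min\{1,w/\sqrt n\}$.
\end{proof}

\section{Conclusion}

For independent MEV observations with known margins, one number determines, up to absolute constants, how hard it is to estimate the tail dependence coefficient of an event. For an increasing event written as a list of requirements of the form ``at least one of these components is extreme'', with none redundant, this number is the size of the largest requirement. The number of requirements and the dimension play no further role. The same construction over triples of observations attains the optimal rate for every event.

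With unknown margins our results are less complete. They cover increasing events and one conditioning variable. The rate is exact when the width is bounded, and in general the two bounds differ by a factor of order at most $\sqrt{\log d}$. Our upper bounds assume an exact extreme value copula, as do the estimators in \cite{ff}, so the bias due to finite block maxima is not treated. The lower bounds remain valid in any larger model.

\end{document}
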